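\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\dist}{dist}

\title{Near-Optimal Provable $\ell_2$ Defenses\\ via a Dimension-Free Number of Posterior Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a provable defense against $\ell_2$ perturbations whose \emph{certified} error is close to the smallest \emph{true} robust error of any classifier, of any size. The defense uses a posterior sampler: an oracle that takes an input corrupted by Gaussian noise of scale $\sigma$ and draws a clean labeled example from the conditional distribution. For every data distribution, the certified error at radius $\epsilon$ is at most $\eta$ above the optimal robust error on the noisy data. A prediction takes $\exp(O((1+\epsilon/\sigma)^4/\eta^3))$ oracle calls, regardless of the dimension. For two classes and log-concave inputs, we compete with the optimum on the clean data at the same radius, using $\exp(\mathrm{poly}(1/\eta))$ calls. For Gaussian inputs and two classes, the oracle can be built from any ordinary classifier, at a cost of twice its clean error. The certificates are Monte Carlo certificates, and with more than two classes the predictions are randomized. We also show that, on general distributions, a defense that tolerates small oracle errors needs a number of calls exponential in $(\epsilon/\sigma)^2$ in high dimension, and cannot be dimension-free for $\ell_\infty$ perturbations.
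\end{abstract}

\section{Introduction}

A provable defense returns a classifier together with an upper bound on its error under attack. Wong and Kolter \cite{wk} showed how to build one: replace the adversary's feasible set by a convex outer bound, and train against the relaxed adversary. The bound that results can exceed the best achievable robust error for three reasons. The relaxation may be loose, the model class may contain no good classifier that the relaxation can certify, and training may fail to find one. When a defense reports a certified error of $35\%$, we do not know how much of that is forced by the data.

The natural goal is a defense with none of these losses, whose certified error approaches the optimal robust error $\OPT_\epsilon$ over all measurable classifiers. On a bounded domain one can approach it by discretizing the input space, but the cost is exponential in the dimension $d$. Some assumption is needed to do better, since there are tasks that are easy to classify and computationally hard to learn robustly \cite{bubeck}.

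We show that for $\ell_2$ perturbations it is enough to be able to undo a little \emph{random} noise. Suppose that we can sample a clean example and its label given a noisy input, which is the task that a diffusion model and an ordinary probabilistic classifier are trained to perform together. We prove the following.
\begin{itemize}
\item For every distribution, we obtain certified error within $\eta$ of the optimal robust error on the noisy data. The number of oracle calls depends only on $\eta$ and on the ratio of the radius to the noise level (Theorem~\ref{thm:main}).
\item If the log-density of the inputs has Hessian at most $\kappa I$, the certified error at radius $(1-\eta)\epsilon$ is at most $\OPT_\epsilon+\eta$ on the clean data. For two classes and log-concave inputs, no radius is lost (Corollary~\ref{cor:smooth}). Nothing is assumed about the labels.
\item For Gaussian inputs and two classes, any classifier with clean error $\gamma$ can be turned, as a black box, into one with certified error at most $\OPT_\epsilon+2\gamma+\eta$. For standard Gaussian inputs and fixed $\epsilon$ and $\eta$, certified error $\OPT_\epsilon+\eta$ can also be reached from samples alone in polynomial time (Corollary~\ref{cor:gauss}).
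\end{itemize}

We keep the plan of \cite{wk}, but we apply the relaxation to likelihood ratios instead of activations. Gaussian isoperimetry shows that the relaxed adversary is no stronger than a true adversary who moves after the noise. The relaxed loss is convex in the classifier, so training is a convex program over all functions on $\R^d$. We never write down a solution of this program. Instead, we compute the value of a near-optimal solution \emph{at one point}, by alternately adding and removing noise a bounded number of times.

\section{Background and Related Work}

One line of work studies the limits of relaxations of ReLU networks. Single-neuron relaxations face a barrier to tight verification \cite{barrier}. They cannot exactly bound any network that computes the maximum of two inputs \cite{baader}, and layerwise multi-neuron relaxations are also incomplete \cite{mao}. Distillation from empirically robust teachers has been proposed to improve certified models \cite{depalma}. These works do not give a defense that competes with all classifiers.

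A second line is randomized smoothing \cite{lecuyer,cohen}, to which our defense belongs. Our certificate is not new. It is the bound of Kumar et al.~\cite{kumar} on a smoothed score, and its formula is the Wang transform \cite{wang}. The isoperimetric link between error in noise and adversarial error was pointed out by Ford et al.~\cite{ford}, and Theorem~\ref{thm:sandwich} combines these two facts. Base classifiers for smoothing have been obtained by adversarial training \cite{smoothadv}, by denoising \cite{denoised,carlini,densepure}, and from diffusion likelihoods \cite{chen24}. Robey et al.~\cite{robey} train against a related convex risk measure. Our contribution is an algorithm that finds a near-optimal base classifier at a dimension-free oracle cost.

A third line characterizes $\OPT_\epsilon$ by optimal transport \cite{bhagoji,pydi}. This gives algorithms for explicitly listed finite distributions, and closed forms for special cases such as two Gaussian classes \cite{bhagoji,dan}. To our knowledge, no earlier method attains $\OPT_\epsilon+\eta$ for arbitrary labels in time polynomial in $d$, even for Gaussian inputs and without certificates. Montasser et al.~\cite{montasser} reduce robust learning of a hypothesis class to ordinary learning, with a cost that grows with the cardinality of the perturbation set. The closest algorithmic work is that of Lange and Vasilyan \cite{lange}. They use noise sensitivity and local correction to learn robust classifiers under log-concave marginals, and their benchmark is the best halfspace.

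Finally, we borrow several tools. We use the Frank--Wolfe method with inexact steps \cite{jaggi}. Simulating a few rounds of a global algorithm around a single query is the idea of Parnas and Ron \cite{parnas}. The contraction property of log-concave posteriors is familiar from the analysis of the proximal sampler \cite{proximal}.

\section{Computing Near-Optimal Robust Classifiers}

We first describe the relaxation and show that it is tight. We then compute its gradient, and use the gradient to optimize locally. The last two subsections remove the noise from the benchmark and state the resulting guarantees. Longer proofs are in the appendix.

Let $(X,Y)\sim\D$, where $X\in\R^d$ and $Y$ is one of $K\ge2$ labels. A \emph{classifier} is a Borel map $h$ from $\R^d$ to probability vectors over the labels, and $u_c=1-h_c$ is its error on label $c$. For a function $u$, let $u^\epsilon(x)=\sup_{\|\Delta\|_2\le\epsilon}u(x+\Delta)$.\footnote{If $u$ is Borel then $u^\epsilon$ is universally measurable, so the expectations below are defined.} The robust error and its optimum are
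\[
\Err_\epsilon(h;\D)=\E\,u_Y^\epsilon(X),\qquad \OPT_\epsilon(\D)=\inf_h\Err_\epsilon(h;\D).
\]
The infimum includes all deterministic classifiers.

Throughout, $g\sim N(0,I_d)$ is independent noise, $W=X+\sigma g$, and $\D_\sigma$ is the law of $(W,Y)$. We put $R=\epsilon/\sigma$. A \emph{posterior sampler} is a randomized oracle that maps $w\in\R^d$ to a labeled point. It has \emph{error} $\xi$ if the total variation distance between its output and the law of $(X,Y)$ given $W=w$ is at most $\xi$ on average over $W$.

\subsection{An Outer Bound on the Likelihood Ratios}

Given a base classifier $h$, we deploy the smoothed classifier $\bar h(x)=\E\,h(x+\sigma g)$. A perturbation of norm $\epsilon$ reweights the noise by a likelihood ratio that has the law of $e^{RN-R^2/2}$, where $N\sim N(0,1)$. We relax the adversary by allowing \emph{every} weight with this law. For a square-integrable random variable $U$, define
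\begin{equation}\label{eq:primal}
\T(U)=\sup\big\{\E[\rho\,U]:\ \rho\text{ is coupled to $U$ and has the law of }e^{RN-R^2/2}\big\}.
\end{equation}
This functional is subadditive and positively homogeneous, hence convex. By the rearrangement inequality, the increasing coupling is optimal, and so
\begin{equation}\label{eq:wang}
\T(U)=\int_{\R}\big(\psi(\Pr[U>a])-\mathbf 1[a<0]\big)\,da,\qquad \psi(p)=\Phi(\Phi^{-1}(p)+R).
\end{equation}
Here $\Phi$ is the normal distribution function. The function $\psi$ is increasing and concave, with $\psi(0)=0$, $\psi(1)=1$ and $\psi'(p)=\exp(-R\Phi^{-1}(p)-R^2/2)$. The \emph{certificate} at $(x,y)$ is
\[
B_h(x,y)=\T\big(u_y(x+\sigma g)\big)\in[0,1].
\]

\begin{theorem}\label{thm:sandwich}
For every classifier $h$ and every $(x,y)$,
\[
\sup_{\|\Delta\|_2\le\epsilon}\big(1-\bar h_y(x+\Delta)\big)\ \le\ B_h(x,y)\ \le\ \E\,u_y^\epsilon(x+\sigma g).
\]
Hence $\Err_\epsilon(\bar h;\D)\le\E\,B_h(X,Y)\le\Err_\epsilon(h;\D_\sigma)$.
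\end{theorem}

\begin{proof}
Fix $a\in[0,1]$, and let $A=\{u_y>a\}$ and $p=\Pr[x+\sigma g\in A]$. The Neyman--Pearson lemma gives $\Pr[x+\Delta+\sigma g\in A]\le\psi(p)$. The set $\{u_y^\epsilon>a\}$ is the sum of $A$ and the ball of radius $\epsilon$. So the Gaussian isoperimetric inequality \cite{borell} gives $\psi(p)\le\Pr[u_y^\epsilon(x+\sigma g)>a]$. Integrate both inequalities over $a$.
\end{proof}

We call $\E\,B_h(X,Y)$ the \emph{certified error} of $\bar h$. It is a convex function of $h$, and its infimum is at most $\OPT_\epsilon(\D_\sigma)$. It remains to minimize it.

\subsection{Optimization via the Dual Weights}

We first make the objective smooth. Let $\lambda(z)=1/(1+e^{-z})$, and let $Z$ be an independent random variable with distribution function $\lambda$. For $0<\tau\le1$, set $\T_\tau(U)=\T(U+\tau Z)$. For a law $P$ on $[0,1]$ and $v\in[0,1]$, define
\begin{equation}\label{eq:rho}
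p_P(a)=\E_{U\sim P}\,\lambda\Big(\frac{U-a}{\tau}\Big),\qquad
\rho_P(v)=\frac1\tau\int_\R\psi'(p_P(a))\,\lambda'\Big(\frac{v-a}{\tau}\Big)\,da.
\end{equation}
The number $\rho_P(v)$ is the weight that the relaxed adversary puts on a noisy point with loss $v$. Write
\[
\Lambda=e^{1/\tau},\qquad L=(4R+1)\Lambda^2/\tau,
\]
and let $\mathcal W_1$ be the Wasserstein distance on the line.

\begin{lemma}\label{lem:weights}
Let $U$ have law $P$ on $[0,1]$.
\begin{enumerate}
\item[(a)] $|\T_\tau(U)-\T(U)|\le\tau(1+R^2)$.
\item[(b)] For every bounded random variable $H$,
\[
0\le\T_\tau(U+H)-\T_\tau(U)-\E[\rho_P(U)H]\le\frac{\|H\|_\infty^2}{2\tau}.
\]
\item[(c)] For all laws $P'$ on $[0,1]$ and $v,v'\in[0,1]$, we have $0\le\rho_P(v)\le\Lambda$ and
\[
|\rho_P(v)-\rho_{P'}(v')|\le L\big(\mathcal W_1(P,P')+|v-v'|\big).
\]
\end{enumerate}
\end{lemma}

Our objective is $J(h)=\E\,\T_\tau(u_Y(X+\sigma g))$, where $\T_\tau$ acts on the randomness of $g$ only. Let $P_{x,y}$ be the law of $u_y(x+\sigma g)$, and put
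\begin{equation}\label{eq:grad}
G_c(w)=\E\big[\mathbf 1[Y=c]\,\rho_{P_{X,Y}}(u_Y(w))\ \big|\ W=w\big].
\end{equation}
With $\langle G,h\rangle=\E\sum_cG_c(W)h_c(W)$, part (b) gives, for every classifier $h'$,
\begin{equation}\label{eq:smooth}
0\le J(h')-J(h)+\langle G,h'-h\rangle\le\frac1{2\tau}\sup_{w,c}|h'_c(w)-h_c(w)|^2.
\end{equation}

Two features of these formulas remove the dimension. First, $J$ is smooth in the supremum norm, in which the set of all classifiers has diameter one. The Frank--Wolfe method therefore needs a number of rounds that does not depend on $d$. Second, the negative gradient $G(w)$ is a bounded posterior average, and each term in it depends on $h$ only through one value and one scalar distribution. It can therefore be estimated from a bounded number of samples.

\subsection{Computing the Classifier Locally}

Algorithm~\ref{alg:local} draws a label from the $t$-th Frank--Wolfe iterate at a single point. We \emph{define} $h_t(w)$ to be the distribution of the output of $\textsc{Label}(t,w)$. All calls use fresh randomness. Thus $h_t$ is a fixed function, and different queries do not need to be coordinated.

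\begin{algorithm}[t]
\caption{$\textsc{Label}(t,w)$}\label{alg:local}
\begin{algorithmic}
\STATE \textbf{parameters:} smoothing $\tau$, sample size $n$
\STATE if $t=0$, return a fixed label
\STATE with probability $1-2/(t+1)$, return $\textsc{Label}(t-1,w)$
\STATE \emph{// otherwise, estimate the gradient at $w$}
\STATE call $\textsc{Label}(t-1,w)$ $n$ times, and let $\hat v_c$ be the fraction of outputs other than $c$
\FOR{$i=1,\dots,n$}
\STATE draw $(x_i,y_i)$ from the posterior sampler at $w$
\FOR{$j=1,\dots,n$}
\STATE draw $g_{ij}\sim N(0,I_d)$ and call $\textsc{Label}(t-1,x_i+\sigma g_{ij})$ $n$ times
\STATE let $\hat u_{ij}$ be the fraction of outputs other than $y_i$
\ENDFOR
\STATE let $\hat P_i$ be the empirical law of $\hat u_{i1},\dots,\hat u_{in}$, and let $\hat\rho_i=\rho_{\hat P_i}(\hat v_{y_i})$
\ENDFOR
\STATE return a label $c$ that maximizes $\hat G_c=\frac1n\sum_i\mathbf 1[y_i=c]\,\hat\rho_i$
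\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\D$ be any distribution, let $\epsilon,\sigma>0$ and $0<\eta<1$, and set
\[
\tau=\frac{\eta}{16(1+R^2)},\qquad m=\Big\lceil\frac{16}{\tau\eta}\Big\rceil,\qquad n=\Big\lceil\Big(\frac{96L}{\eta}\Big)^2\Big\rceil.
\]
If the posterior sampler has error at most $\eta/(32\Lambda)$, then $h=h_m$ satisfies
\[
\Err_\epsilon(\bar h;\D)\ \le\ \E\,B_h(X,Y)\ \le\ \OPT_\epsilon(\D_\sigma)+\eta/2.
\]
Drawing a label from $h$ or $\bar h$ at any point takes at most
\[
Q=\exp\big(O((1+R^2)^2/\eta^3)\big)
\]
oracle calls and $O(dQ)$ other operations. The implied constants are absolute.
\end{theorem}

We count real arithmetic, scalar random draws and the one-dimensional integral \eqref{eq:rho} as single operations. The proof, in Appendix~\ref{app:main}, needs that integral only to accuracy $1/(2\sqrt n)$.

\paragraph{Imperfect models.} The tolerance in Theorem~\ref{thm:main} concerns how accurately we sample from a model. The model itself can be much less accurate. Suppose that the oracle belongs to a distribution $\D'$ at total variation distance $\gamma$ from $\D$. Certified errors and robust errors are expectations of $[0,1]$-valued functions, and adding noise does not increase total variation. So the guarantee for $\D'$ transfers to $\D$ with an additional error of $2\gamma$. The \emph{validity} of the certificate follows from Theorem~\ref{thm:sandwich} and needs no assumption on the oracle or the data.

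\subsection{Removing the Noise from the Benchmark}

The noise has length about $\sigma\sqrt d$, which is far larger than $\epsilon$ when $R$ is fixed and $d$ is large. In general it can destroy the labels. We now show that it is harmless for a broad class of inputs. Say that $X$ is \emph{$\kappa$-semi-log-concave} if it has a density $e^{-V}$ such that $V(x)+\kappa\|x\|_2^2/2$ is convex, where $V$ may be infinite. The case $\kappa=0$ is log-concavity. Every density with a $\kappa$-Lipschitz score qualifies, however many modes it has.

\begin{theorem}\label{thm:noise}
Let $X$ be $\kappa$-semi-log-concave, and let $\alpha,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that $\kappa\sigma^2\le\alpha/2$ and $\sigma^2\le\alpha^2\epsilon^2/(64\ln((K+1)/\delta))$. For every classifier $h$, the denoised classifier $h'(w)=\E[h(X)\mid W=w]$ satisfies
\[
\Err_{(1-\alpha)\epsilon}(h';\D_\sigma)\le\Err_\epsilon(h;\D)+\delta.
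\]
\item[(b)] If $\kappa=0$ and $K=2$, then $\OPT_{(1+\delta^2/20)\epsilon}(\D)\le\OPT_\epsilon(\D)+\delta$.
\end{enumerate}
\end{theorem}

Part (a) and Theorem~\ref{thm:sandwich} also apply to an existing network. On such inputs, smoothing its denoised version gives a certified error at radius $(1-\alpha)\epsilon$ that is at most its true robust error at radius $\epsilon$, plus $\delta$.

\subsection{Adversarial Guarantees}

\paragraph{Evaluating the certificate.} The next statement shows how to compute certificates. For two classes it also gives a deterministic classifier. The certified error of that classifier is the probability that a labeled example does not receive a certificate.

\begin{corollary}\label{cor:cert}
In the setting of Theorem~\ref{thm:main}, let $0<\beta\le\eta/8$.
\begin{enumerate}
\item[(a)] At every $(x,y)$, the value $B_h(x,y)$ can be estimated to within $\eta/8$, with probability $1-\beta$, using $Q^{O(1)}\log(1/\beta)$ oracle calls.
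\item[(b)] Let the labels be $0$ and $1$. Draw $\theta$ once, uniformly from $[0,1]$, and let $f_\theta(x)=\mathbf 1[\bar h_1(x)>\theta]$. There is a test with the same cost that, at every $(x,y)$, wrongly certifies that $f_\theta=y$ on the $\epsilon$-ball with probability at most $\beta$. Its certified error, averaged over $\theta$, is at most $\OPT_\epsilon(\D_\sigma)+\eta$.
\end{enumerate}
\end{corollary}

The test certifies that $\bar h_1$ stays at least $\eta/8$ away from $\theta$ on the ball. So Monte Carlo predictions are also reliable at every perturbed point. As in \cite{wk}, applying the test to the predicted label gives a detector, which here misses any given adversarial example with probability at most $\beta$.

\paragraph{Optimal error on the clean data.} Combining the preceding results gives our main guarantee.

\begin{corollary}\label{cor:smooth}
Let $\epsilon>0$ and $0<\eta<1$, and let the labels be arbitrary. Suppose that a posterior sampler with the accuracy required by Theorem~\ref{thm:main} is available at a noise level of our choice.
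\begin{enumerate}
\item[(a)] If $X$ is $\kappa$-semi-log-concave, we obtain certified error at most $\OPT_\epsilon(\D)+\eta$ at radius $(1-\eta)\epsilon$, with $Q=\exp(\mathrm{poly}(1/\eta,\kappa\epsilon^2,\log K))$.
\item[(b)] If $X$ is log-concave and $K=2$, we obtain certified error at most $\OPT_\epsilon(\D)+\eta$ at radius $\epsilon$, with $Q=\exp(\mathrm{poly}(1/\eta))$.
\end{enumerate}
For $K=2$, both statements also hold for $f_\theta$, on average over $\theta$.
\end{corollary}

\begin{proof}
For (a), use Theorem~\ref{thm:noise}(a) with $\alpha=\eta$, $\delta=\eta/2$ and the largest permitted $\sigma$. Then $R^2=O(\eta^{-2}\log(2K/\eta)+\kappa\epsilon^2/\eta)$. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:cert} at radius $(1-\eta)\epsilon$ with accuracy $\eta/2$.

For (b), let $\delta=\eta/4$ and $\alpha=\delta^2/40$. Use Theorem~\ref{thm:noise}(a) at radius $(1+2\alpha)\epsilon$, followed by Theorem~\ref{thm:noise}(b). Since $(1-\alpha)(1+2\alpha)\ge1$, we get
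\begin{equation}\label{eq:clean}
\OPT_\epsilon(\D_\sigma)\le\OPT_{(1+2\alpha)\epsilon}(\D)+\delta\le\OPT_\epsilon(\D)+\eta/2
\end{equation}
for a noise level with $\epsilon/\sigma=\mathrm{poly}(1/\eta)$. Conclude as in (a).
\end{proof}

In case (b), the certified error lies between $\OPT_\epsilon(\D)$ and $\OPT_\epsilon(\D)+\eta$. Averaging certificates over $O(\eta^{-2})$ labeled examples therefore \emph{estimates the optimal robust error} to within $O(\eta)$, again with a dimension-free number of calls.

\section{Examples and Limits}

\subsection{Gaussian Inputs}

For Gaussian inputs the law of $X$ given $W$ is an explicit Gaussian, so only the labels need a model.

\begin{corollary}\label{cor:gauss}
Let $K=2$, $\epsilon>0$ and $0<\eta<1$.
\begin{enumerate}
\item[(a)] Let $X$ have a known nondegenerate Gaussian law, and let $f$ be any deterministic classifier with $\Pr[f(X)\ne Y]\le\gamma$. With $\exp(\mathrm{poly}(1/\eta))$ evaluations of $f$ per query, we obtain certified error at most $\OPT_\epsilon(\D)+2\gamma+\eta$ at radius $\epsilon$.
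\item[(b)] Let $X\sim N(0,I_d)$. From labeled samples alone, one can learn a classifier with expected certified error at most $\OPT_\epsilon(\D)+\eta$ at radius $\epsilon$. The sample size, training time and time per query are at most $(d+1)^{(1+\epsilon^{-2})\mathrm{poly}(1/\eta)}$.
\end{enumerate}
Certificates with failure probability $\beta$ cost a further factor $\log(1/\beta)$.
\end{corollary}

In part (a), $f$ need not be robust anywhere. It may have an adversarial example next to every input.

\subsection{Lower Bounds}

For general distributions, neither the exponential dependence on $R$ nor the restriction to $\ell_2$ can simply be dropped. Consider any two-class defense, for $\ell_p$ perturbations, that uses at most $Q\ge1$ oracle calls and labeled samples for training and for one test together. Call it \emph{competitive} if the following hold for every $\D$ and every posterior sampler with error at most $1/Q$:
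\begin{itemize}
\item at every labeled point, it issues a false certificate for its deterministic classifier with probability at most $0.1$;
\item its expected certified error is at most $\OPT_\epsilon(\D_\sigma)+0.1$, with the optimum taken for $\ell_p$.
\end{itemize}
For $p=2$, the defense of Corollary~\ref{cor:cert}(b) is competitive with $Q=\exp(O(1+R^4))$.

\begin{theorem}\label{thm:lower}
Let $2\le p\le\infty$ and $k=\lfloor\min\{d,\ R^2d^{1-2/p}/32\}\rfloor$. Every competitive defense has $Q\ge e^{k/6}/4$.
\end{theorem}

So in high dimension the $\ell_2$ cost lies between $\exp(\Omega(R^2))$ and $\exp(O(R^4))$ for large $R$. For $\ell_\infty$ and fixed $R$, the cost is exponential in $d$.

\subsection{Discussion}

These are complexity results, and we report no experiments. The constants make Algorithm~\ref{alg:local} impractical as written. Unlike the bounds of \cite{wk}, our certificates have a failure probability, although it can be made exponentially small. We also do not claim that image distributions have small $\kappa\epsilon^2$. For such data the relevant statement is Theorem~\ref{thm:main}, whose benchmark is the best classifier that withstands the noise and the adversary together.

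\section{Conclusion}

Given a posterior sampler, a provable $\ell_2$ defense can compete with all classifiers on the noisy data at an oracle cost that does not depend on the dimension. For two classes and log-concave inputs it can do so on the clean data. In these settings, the losses from relaxation, model capacity and optimization can all be made arbitrarily small.

Two questions remain. The first is whether the dependence on $1/\eta$ can be made polynomial for log-concave inputs. The second is whether Corollary~\ref{cor:smooth} has an $\ell_\infty$ analogue. Theorem~\ref{thm:lower} uses discrete distributions and does not exclude either possibility.

\appendix

\section{The Relaxation and the Algorithm}

\subsection{Proof of Lemma~\ref{lem:weights}}

We use the inequalities $0<\lambda'\le\min\{\lambda,1-\lambda\}$ and $|\lambda''|\le\lambda'$. They imply that $\ln\lambda$, $\ln(1-\lambda)$ and $\ln\lambda'$ are $1$-Lipschitz.

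\paragraph{Part (a).} Every $\rho$ in \eqref{eq:primal} has $\E\rho=1$ and $\E\rho\ln\rho=R^2/2$. Also $\E e^{Z/2}=\pi/2$. The variational inequality for entropy gives
\[
\E[\rho Z]\le2\big(\E\rho\ln\rho+\ln\E e^{Z/2}\big)\le R^2+1.
\]
Since $Z$ is symmetric, $\T(\pm Z)\le1+R^2$. Subadditivity of $\T$ now proves (a).

\paragraph{Part (b).} For $s\in[0,1]$, put $p_s(a)=\E\,\lambda((U+sH-a)/\tau)=\Pr[U+sH+\tau Z>a]$, and let $r_s(a)=-\partial_ap_s(a)$. Then $0<p_s(a)<1$, and
\begin{equation}\label{eq:density}
|\partial_sp_s|\le\|H\|_\infty r_s,\qquad|\partial_s^2p_s|\le\frac{\|H\|_\infty^2}{\tau}r_s,\qquad\int_\R\psi'(p_s)\,r_s\,da=\psi(1)-\psi(0)=1.
\end{equation}
As $\psi''\le0\le\psi'$, we have $\partial_s^2\psi(p_s)\le\|H\|_\infty^2\psi'(p_s)r_s/\tau$. Taylor's formula gives, for each $a$,
\[
\psi(p_1)-\psi(p_0)\le\psi'(p_0)\,\partial_sp_s\big|_{s=0}+\frac{\|H\|_\infty^2}{\tau}\int_0^1(1-s)\,\psi'(p_s)\,r_s\,ds.
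\]
Integrate over $a$, using \eqref{eq:wang} and \eqref{eq:density}. By Fubini's theorem, the first term on the right integrates to $\E[\rho_P(U)H]$. This proves the upper bound.

For the lower bound, use convexity and then apply the upper bound to $-sH$:
\[
\T_\tau(U+H)-\T_\tau(U)\ge\frac{\T_\tau(U)-\T_\tau(U-sH)}{s}\ge\E[\rho_P(U)H]-\frac{s\|H\|_\infty^2}{2\tau}.
\]
Let $s\downarrow0$.

\paragraph{Part (c).} Since $|v-U|\le1$, we have $\tau^{-1}\lambda'((v-a)/\tau)\le\Lambda r_0(a)$. So \eqref{eq:density} gives $\rho_P(v)\le\Lambda$.

Fix $a$. On $[0,1]$, the derivative of $z\mapsto\lambda((z-a)/\tau)$ is at most $\Lambda/\tau$ times the minimum of this function. Hence
\[
|\ln p_P(a)-\ln p_{P'}(a)|\le\Lambda\,\mathcal W_1(P,P')/\tau.
\]
The same bound holds for $1-p_P$ and $1-p_{P'}$. The function $\Phi^{-1}(p)$ is $2$-Lipschitz in $\ln(p/(1-p))$, because $\Phi(z)\Phi(-z)\le\frac12e^{-z^2/2}\le2\Phi'(z)$. Therefore $\ln\psi'(p_P(a))$ changes by at most $4R\Lambda\mathcal W_1(P,P')/\tau$ when $P$ is replaced by $P'$. Replacing $v$ by $v'$ changes the logarithm of the other factor in \eqref{eq:rho} by at most $|v-v'|/\tau$. Both bounds are uniform in $a$, so
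\[
|\ln\rho_P(v)-\ln\rho_{P'}(v')|\le\big(4R\Lambda\,\mathcal W_1(P,P')+|v-v'|\big)/\tau.
\]
Both weights are at most $\Lambda$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $t\ge0$. Let $u$, $P_{x,y}$ and $G$ refer to $h_t$, and let $\hat G$ be the estimate formed by $\textsc{Label}(t+1,w)$.

\paragraph{The gradient estimate.} Condition on $(x_i,y_i)$. Each of $\hat v_{y_i}$ and $\hat u_{ij}$ is an average of $n$ independent indicators, so it differs from the corresponding value of $u_{y_i}$ by at most $1/(2\sqrt n)$ in expectation. The empirical law of $n$ independent draws from a law on $[0,1]$ is at expected $\mathcal W_1$ distance at most $1/(2\sqrt n)$ from it, because $\mathcal W_1$ is the $L^1$ distance between distribution functions. Thus
\begin{equation}\label{eq:w1}
\E\,\mathcal W_1(\hat P_i,P_{x_i,y_i})\le n^{-1/2}.
\end{equation}
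Let $\rho_i=\rho_{P_{x_i,y_i}}(u_{y_i}(w))$. Lemma~\ref{lem:weights}(c) gives $\E|\hat\rho_i-\rho_i|\le2L/\sqrt n$, even with an integration error of $1/(2\sqrt n)$.

The vectors $\rho_ie_{y_i}\in\R^K$ are independent and identically distributed, with Euclidean norm at most $\Lambda$. Their average is therefore at expected Euclidean distance at most $\Lambda/\sqrt n$ from their mean. Each coordinate of that mean differs from $G_c(w)$ by at most $\Lambda$ times the oracle's total variation error at $w$. Averaging over $w=W$ gives
\[
\E\max_c|\hat G_c-G_c(W)|\le\frac{3L}{\sqrt n}+\Lambda\cdot\frac{\eta}{32\Lambda}\le\frac\eta{16}.
\]
Let $s(w)$ be the distribution of the label that maximizes $\hat G$. It follows that for every classifier $h^*$,
\begin{equation}\label{eq:lmo}
\langle G,s\rangle\ge\E\max_cG_c(W)-\eta/8\ge\langle G,h^*\rangle-\eta/8.
\end{equation}

\paragraph{Convergence.} By construction, $h_{t+1}=(1-\omega_t)h_t+\omega_ts$ with $\omega_t=2/(t+2)$. Apply the upper bound in \eqref{eq:smooth}, then \eqref{eq:lmo}, and then the lower bound in \eqref{eq:smooth}:
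\[
J(h_{t+1})\le J(h_t)-\omega_t\langle G,s-h_t\rangle+\frac{\omega_t^2}{2\tau}
\le J(h_t)-\omega_t\Big(J(h_t)-J(h^*)-\frac\eta8\Big)+\frac{\omega_t^2}{2\tau}.
\]
So $E_t=J(h_t)-J(h^*)-\eta/8$ satisfies $E_{t+1}\le(1-\omega_t)E_t+\omega_t^2/(2\tau)$. Since $\omega_0=1$, we have $E_1\le1/(2\tau)$. Induction gives $E_t\le2/(\tau(t+2))$ for $t\ge1$, because $(t+1)/(t+2)^2\le1/(t+3)$. In particular $E_m\le\eta/8$.

By Lemma~\ref{lem:weights}(a), replacing $J$ by the certified error costs at most $\eta/16$ on each side. With Theorem~\ref{thm:sandwich}, this gives
\[
\E\,B_{h_m}(X,Y)\le\E\,B_{h^*}(X,Y)+3\eta/8\le\Err_\epsilon(h^*;\D_\sigma)+3\eta/8.
\]
Take the infimum over $h^*$.

\paragraph{Cost.} Each invocation makes at most $n$ oracle calls and $n^3+n$ recursive calls, and performs $O(dn^3)$ other operations. The depth is $m=O(1/(\tau\eta))$, and $\ln n=O(1/\tau)$. So we may take $Q=(3n^3)^{m+1}=\exp(O(1/(\tau^2\eta)))$. \qed

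\subsection{Proof of Corollary~\ref{cor:cert}}

Put $a=\eta/8$. As $\psi$ is increasing and concave with $\psi(0)=0$, we have $|\psi(p)-\psi(p')|\le\psi(|p-p'|)$. Cauchy--Schwarz in \eqref{eq:primal}, applied to an indicator, gives $\psi(p)\le e^{R^2/2}\sqrt p$. So for laws on $[0,1]$, \eqref{eq:wang} and Jensen's inequality give
\[
|\T(P)-\T(P')|\le e^{R^2/2}\sqrt{\mathcal W_1(P,P')}.
\]
Form an empirical law $\hat P$ at $(x,y)$ as in Algorithm~\ref{alg:local}, using $\textsc{Label}(m,\cdot)$ and sample size $\lceil(4e^{R^2/2}/a)^4\rceil$. By \eqref{eq:w1} and Markov's inequality, $\T(\hat P)$ is within $a$ of $B_h(x,y)$ with probability at least $3/4$. The median $\hat B$ of $O(\log(1/\beta))$ repetitions proves (a).

For (b), let $\theta_0=\theta$ and $\theta_1=1-\theta$, and certify $(x,y)$ if $\hat B+2a\le\theta_y$. Suppose that $|\hat B-B_h(x,y)|\le a$. If the test accepts, then $B_h(x,y)\le\theta_y-a$. By Theorem~\ref{thm:sandwich}, on the whole ball we then have $\bar h_1\le\theta-a$ if $y=0$, and $\bar h_1\ge\theta+a$ if $y=1$. If the test rejects, then $\theta_y<B_h(x,y)+3a$. Since $\theta_y$ is uniform, the average certified error is at most $\E\,B_h(X,Y)+3a+\beta\le\OPT_\epsilon(\D_\sigma)+\eta$. \qed

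\section{Semi-Log-Concave Inputs}

\subsection{Proof of Theorem~\ref{thm:noise}(a)}

Let $\mu_w$ be the law of $X$ given $W=w$. Its density is proportional to $\exp(-V(x)-\|x-w\|_2^2/(2\sigma^2))$, so it is $(1/v)$-strongly log-concave with
\[
v=\frac{\sigma^2}{1-\kappa\sigma^2}\le2\sigma^2.
\]
By Caffarelli's theorem \cite{caffarelli}, such a measure is the image of $N(0,I_d)$ under a $\sqrt v$-Lipschitz map. Thus every $1$-Lipschitz function has variance at most $v$ under $\mu_w$, and exceeds its mean by $s$ with probability at most $e^{-s^2/(2v)}$.

Let $F$ be bounded and $1$-Lipschitz, and put $M(w)=\int F\,d\mu_w$. For a unit vector $e$, differentiation gives $e\cdot\nabla M(w)=\sigma^{-2}\mathrm{Cov}_{\mu_w}(F(X),e\cdot X)\le v/\sigma^2$. Set $s=\alpha\epsilon/4$. For $\|\Delta\|_2\le(1-\alpha)\epsilon$, it follows that
\begin{equation}\label{eq:contract}
|M(w+\Delta)-M(w)|\le\frac{(1-\alpha)\epsilon}{1-\alpha/2}\le\epsilon-2s.
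\end{equation}
By the assumption on $\sigma$, the tail bound $b=e^{-s^2/(2v)}$ is at most $\delta/(K+1)$.

For a label $c$ and a level $a\in[0,1]$, let $C_{c,a}=\{u_c>a\}$ and $F_{c,a}=\min\{\dist(\cdot,C_{c,a}),\epsilon\}$. Let $M_{c,a}$ be the posterior mean of $F_{c,a}$. Suppose that
\[
u_Y^\epsilon(X)\le a\qquad\text{and}\qquad F_{Y,a}(X)-M_{Y,a}(W)<s.
\]
Then $F_{Y,a}(X)=\epsilon$, so $M_{Y,a}(W)>\epsilon-s$. By \eqref{eq:contract}, $M_{Y,a}(W+\Delta)>s$ for all $\|\Delta\|_2\le(1-\alpha)\epsilon$. As $F_{Y,a}$ vanishes on $C_{Y,a}$, concentration gives $\mu_{W+\Delta}(C_{Y,a})\le b$ for all these $\Delta$. In every case, therefore,
\[
\sup_{\|\Delta\|_2\le(1-\alpha)\epsilon}\mu_{W+\Delta}(C_{Y,a})\le\mathbf 1[u_Y^\epsilon(X)>a]+\sum_c\mathbf 1[F_{c,a}(X)-M_{c,a}(W)\ge s]+b.
\]
Conditioning on $W$ shows that each term of the sum has expectation at most $b$. Finally, $1-h'_c(w)=\int_0^1\mu_w(C_{c,a})\,da$. Integrating over $a$ and taking expectations gives
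\[
\Err_{(1-\alpha)\epsilon}(h';\D_\sigma)\le\Err_\epsilon(h;\D)+(K+1)b,
\]
which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:noise}(b)}

Let $\mu$ be the law of $X$, and set $\alpha=\delta^2/20$ and $r=2\epsilon$. We use two classical facts.
\begin{itemize}
\item \emph{Marginal duality} \cite{strassen,kellerer}. Let $S\subset\R^d\times\R^d$ be closed. The maximum mass of a measure on $S$ with both marginals at most $\mu$ equals the infimum of $\mu(N_0)+\mu(N_1)$ over Borel sets with $S\subset(N_0\times\R^d)\cup(\R^d\times N_1)$.
\item \emph{Displacement convexity} \cite{mccann}. If $\mu$ is log-concave and $(X_0,X_1)$ is an optimal coupling for the quadratic cost, then the relative entropy of $(1-s)X_0+sX_1$ with respect to $\mu$ is convex in $s\in[0,1]$.
\end{itemize}

Thresholding a two-class classifier at a uniformly random level preserves its robust error on average. So it suffices to compete with a deterministic classifier $f$. Let $A_c=\{x:\dist(x,\{f\ne c\})\ge\epsilon\}$. These sets are closed, they are at distance at least $r$, and $\Pr[X\notin A_Y]\le\Err_\epsilon(f;\D)$. Put
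\[
S=\{(x_0,x_1)\in A_0\times A_1:\|x_0-x_1\|_2\le(1+\alpha)r\}.
\]

Suppose first that $S$ has a cover with $\mu(N_0)+\mu(N_1)<\delta$. Choose compact sets $A'_c\subset A_c\setminus N_c$ with $\sum_c\mu(A_c\setminus A'_c)<\delta$. Their distance exceeds $(1+\alpha)r$. Predict $0$ on the closed $(1+\alpha)\epsilon$-neighborhood of $A'_0$, and $1$ elsewhere. At radius $(1+\alpha)\epsilon$, this classifier has robust error at most $\Pr[X\notin A'_Y]\le\Err_\epsilon(f;\D)+\delta$, as required.

We show that the other case cannot occur. If there is no such cover, then $S$ carries a measure of mass at least $\delta$ with marginals at most $\mu$. Its normalized marginals $\nu_0$ and $\nu_1$ are supported on $A_0$ and $A_1$, and are at most $\mu/\delta$. Let $(X_0,X_1)$ be their optimal quadratic coupling, and let $\ell=\|X_0-X_1\|_2$. Then $\ell\ge r$ and $\E\ell\le(\E\ell^2)^{1/2}\le(1+\alpha)r$. By Markov's inequality, $\ell-r\le2\alpha r$ with probability at least $1/2$.

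Let $\nu_s$ be the law of $X_s=(1-s)X_0+sX_1$. The triangle inequality gives
\[
r-(1-s)\ell\le\dist(X_s,A_0)\le s\ell,
\]
and hence $|\dist(X_s,A_0)-sr|\le\ell-r$. So the shell $H_s=\{x:|\dist(x,A_0)-sr|\le2\alpha r\}$ has $\nu_s(H_s)\ge1/2$. By data processing and displacement convexity,
\[
\tfrac12\ln\frac1{\mu(H_s)}-\ln2\le\mathrm{KL}(\nu_s\,\|\,\mu)\le\ln\frac1\delta.
\]
Thus $\mu(H_s)\ge\delta^2/4=5\alpha$. The shells with $s=0,5\alpha,10\alpha,\ldots$ in $[0,1]$ are disjoint, and there are more than $1/(5\alpha)$ of them. Their total mass exceeds one, a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

For (a), let $\D'$ be the law of $(X,f(X))$. It is within total variation $\gamma$ of $\D$. An exact posterior sample for $\D'$ takes one Gaussian draw and one evaluation of $f$. Apply Corollary~\ref{cor:smooth}(b) to $\D'$, and transfer the guarantee to $\D$.

For (b), use \eqref{eq:clean} to choose $\sigma=\epsilon/\mathrm{poly}(1/\eta)$ with $\OPT_\epsilon(\D_{\sqrt2\sigma})\le\OPT_\epsilon(\D)+\eta$. We learn $q(w)=\Pr[Y=1\mid W=w]$ by the low-degree algorithm \cite{kos}. Expand $q$ in orthonormal Hermite polynomials of $W/\sqrt{1+\sigma^2}$. Its coefficients of degree $j$ are $(1+\sigma^2)^{-j/2}$ times those of $\Pr[Y=1\mid X=x]$. So the part above some degree $j_0=O((1+\sigma^{-2})\log(2/\eta))$ has $L^2$ norm at most $\eta$.

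There are at most $(d+1)^{j_0}$ remaining coefficients. Each is the mean of $Y$ times a normalized Hermite polynomial, which has variance at most one. We estimate them from $(d+1)^{j_0}/\eta^2$ samples, to which we add the noise ourselves, and clip the resulting polynomial to $[0,1]$. This gives $\hat q$ with expected $L^1$ error at most $2\eta$.

Let $\D'$ have the same input law as $\D_\sigma$, with labels drawn from $\hat q$. Its expected total variation distance from $\D_\sigma$ is at most $2\eta$, and we can sample its posterior exactly. Applying Theorem~\ref{thm:main} to $\D'$ gives $h$ such that, in expectation over the sample,
\[
\E\,B_h(W,Y)\le\OPT_\epsilon(\D_{\sqrt2\sigma})+5\eta\le\OPT_\epsilon(\D)+6\eta.
\]
Deploy $x\mapsto\E\,\bar h(x+\sigma g)$. By Theorem~\ref{thm:sandwich}, $\E\,B_h(x+\sigma g,y)$ is a valid certificate for it, and this can be estimated by averaging the estimates of Corollary~\ref{cor:cert}(a). Rescaling $\eta$ finishes the proof. \qed

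\section{Proof of Theorem~\ref{thm:lower}}

Suppose that $1\le Q<e^{k/6}/4$. Choose $k$ disjoint blocks of $\lfloor d/k\rfloor\ge d/(2k)$ coordinates. Their normalized indicator vectors are an orthonormal basis of a subspace, which we identify with $\R^k$. For $s\in\{\pm1\}^k$, the vector $8\sigma s$ has $\ell_p$ norm in $\R^d$ at most
\[
8\sigma\sqrt{2k/d}\;d^{1/p}\le2\epsilon.
\]

We define two random tasks. Each is uniform on $M$ points with label $0$ and $M$ points with label $1$ in this subspace.
\begin{itemize}
\item In the \emph{separated} task, all points are independent and uniform in a cube.
\item In the \emph{paired} task, the points $x_i$ with label $0$ are chosen in the same way. The points with label $1$ are $x_i+8\sigma s_i$, for independent uniform sign vectors $s_i$.
\end{itemize}
Below, $o(1)$ refers to letting the side of the cube tend to infinity, and then $M$.

The oracle projects its query onto the subspace. If exactly one data point is within Euclidean distance $2\sigma\sqrt k$ of the projection, it returns that point and its label. Otherwise it returns a fixed answer. With probability $1-o(1)$, these balls are disjoint in both tasks. The oracle's error is then at most $\Pr[\|N(0,I_k)\|_2>2\sqrt k]\le e^{-k/2}\le1/Q$.

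In the separated task, $\OPT_\epsilon(\D_\sigma)=o(1)$ in expectation. So a random test example is certified with probability at least $0.9-o(1)$. In the paired task, the $\epsilon$-balls around two partners intersect, so a certificate can be true for at most one of them. A random test example is therefore certified with probability at most $0.55+o(1)$.

Now compare both tasks with an ideal experiment. In it, the samples and the test example are independent uniform points of the cube with uniform labels, and the oracle knows only the points revealed so far. Up to an event of probability $o(1)$, which covers repeated pairs and the boundary of the cube, either task can be coupled with this experiment until a query lands in the ball of an unrevealed point. For points whose partner has not been revealed, and for all unrevealed points of the separated task, this has probability $o(1)$.

It remains to consider the partner $x+8\sigma s$ of a revealed point $x$. In the ideal experiment, $s$ is uniform and independent of the queries. If a projected query $w$ is within $2\sigma\sqrt k$ of the partner, then the signs of $w-x$ disagree with $s$ in at most $k/16$ places. By Hoeffding's inequality, this has probability at most $e^{-2k(7/16)^2}\le e^{-k/3}$. There are at most $Q$ queries and $Q+1$ revealed points, so the total probability is at most $Q(Q+1)e^{-k/3}\le1/8$.

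The two certification probabilities thus differ by at most $1/8+o(1)$. This contradicts the gap between $0.9$ and $0.55$. \qed

\end{document}
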